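# What Happens to the Other Samples? Limit Laws for Tail Optimization via Flow Density Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Flow Density Control (FDC) fine-tunes a generative model for a non-linear utility through a sequence of KL-regularized steps. Its risk-averse and novelty-seeking utilities score only one tail of the reward distribution, so the fate of most samples is left to the algorithm. We determine that fate for exact FDC. Without a divergence penalty, the rescaled reward distribution converges to a law that depends on the pre-trained model only through one tail index. For every bounded risk-averse spectral weight, FDC approaches the global optimum at the exact rate $1/t$, where $t$ is the total step size, although these problems are not concave. For the novelty-seeking utility, the limit is a Gamma law joined to a Pareto tail, and the pre-trained model is forgotten at rate $t^{-\kappa+o(1)}$ for an explicit exponent $\kappa$. A weak KL penalty does not prevent this. Every regularized optimum for the top fraction $\tau$ contains the pre-trained model with weight at least $1-\tau$, yet FDC passes through models that are almost singular to it. We also solve the small-step dynamics for the best-of-$N$ win rate, where the exponent is $2/(N-1)$.

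## 1 Introduction

A generative model is often judged by its extremes. In molecular discovery a few excellent candidates matter more than the average one, and in safety applications the worst outputs matter most. De Santi et al. [1] introduced FDC to fine-tune flow and diffusion models for such goals. Their molecular experiment maximizes the mean reward of the top $0.2\%$ of samples, with no divergence penalty.

Such an objective leaves most of the model undetermined. An algorithm could improve the top $0.2\%$ and leave the rest as it was, or it could collapse the whole model onto the best designs. The utility cannot tell these outcomes apart, and neither can the guarantees in [1]. Theorem 5.1 there needs an optimum at finite KL divergence from the pre-trained model, and none exists when the reward has no atoms. Theorem 5.2 concerns only stationarity. This leads to the question:

> *When FDC optimizes one tail of the reward distribution, what does it do to the rest of the model?*

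**Our approach.** For utilities that weight samples by their rank, FDC reduces to an iteration on the distribution of the reward (Secs. 3 and 4). We rescale this iteration around the maximal reward and identify its limit (Sec. 5). Risk-averse weights give an order-preserving iteration. The novelty-seeking utility reduces to a scalar recursion. The best-of-$N$ dynamics commutes with conditioning on low rewards, which reduces it to a planar system.

**Our contributions.**

- Global convergence at the sharp rate $1/t$ for a class of non-concave utilities containing CVaR, and a universal limit law for every bounded risk-averse weight (Theorem 5.1).
- The limit law, forgetting exponent and KL cost of novelty-seeking FDC. Asymptotically it spends $1/\tau$ times the KL divergence needed for the utility it attains (Theorem 5.2).
- A proof that weakly regularized FDC forgets the pre-trained model along the way, although its optimum does not (Theorem 5.3).
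- The limit law and forgetting exponent for the best-of-$N$ win rate (Theorem 5.4).

## 2 Background and Notation

**General notation.** We write $P$ for the law of the samples of the pre-trained model. The reward $r$ is bounded and measurable, $r^*$ is its essential supremum under $P$, and $Y=r^*-r$ is the *regret* of a sample. For $p\ll P$, let $S_p(y)=p(Y\le y)$ and let $y_p(u)=\min\{y:S_p(y)\ge u\}$. We write $G_a$ for the distribution function of a Gamma variable $\Gamma_a$ with density proportional to $s^{a-1}e^{-s}$. Positive constants $c,C$ may change from line to line.

**Flow Density Control.** To maximize $\mathcal G(p)=\mathcal F(p)-\alpha D_{KL}(p\|P)$, FDC starts at $p_0=P$ and repeatedly solves a KL-regularized fine-tuning problem whose reward is the first variation of $\mathcal G$. We work with exact first variations and an exact solver, as in the idealized setting of [1]. Then

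$$p_{k+1}\propto p_k\exp\big(\gamma_k\,\delta\mathcal G(p_k)\big),\tag{1}$$

where the step size $\gamma_k>0$ is the reciprocal of that step's regularization coefficient. We set $t_k=\sum_{j<k}\gamma_j$.

**Retention.** We measure how much of the pre-trained model survives in $p$ by

$$\operatorname{ret}(p)=\max\{\rho\ge0: p\ge\rho P\}.$$

This is the largest weight with which $P$ is a mixture component of $p$. In particular, $\|p-P\|_{TV}\le1-\operatorname{ret}(p)$.

## 3 Formal Problem: the Long-Run Behavior of Tail Optimization

A *weight* is a bounded measurable function $w:[0,1]\to[0,\infty)$ with integral one. Its argument is a rank, with $0$ the best and $1$ the worst. With $\Psi(u)=\int_u^1w$, the associated rank-dependent utility is

$$\mathcal F_w(p)=r^*-\int_0^1w(u)\,y_p(u)\,du=r^*-\int_0^\infty\Psi(S_p(y))\,dy.\tag{2}$$

Nondecreasing weights give the risk-averse spectral utilities [2], which are convex in $p$ by (2). Nonincreasing weights give concave utilities. Thus lower-tail CVaR is a non-concave maximization problem and the superquantile (SQ) is a concave one. Table 1 of [1] classifies them the other way round.

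| Utility | Weight $w(u)$ | Limit law of rescaled regret | Retention |
|---|---|---|---|
| Mean reward (classical) | $1$ | Gamma | exponentially small |
| CVaR, worst fraction $\beta$ | $\beta^{-1}\mathbf 1\{u>1-\beta\}$ | power head, Gamma tail | exponentially small |
| SQ, best fraction $\tau$ | $\tau^{-1}\mathbf 1\{u<\tau\}$ | Gamma head, Pareto tail | $t^{-\kappa+o(1)}$ |
| Best-of-$N$ win rate | $N(1-u)^{N-1}$ | shifted Pareto | $\asymp t^{-2/(N-1)}$ |

*Table 1: Long-run behavior of unregularized FDC, for $\beta,\tau\in(0,1)$. The last row concerns the small-step limit.*

Theorems 5.1–5.3 use the following two assumptions.

**Assumption 3.1 (Reward tail).** The function $H=S_P$ is continuous, and for some $a>0$ we have $H(sy)/H(y)\to s^a$ as $y\downarrow0$, for every $s>0$.

The tail condition holds with $a=d/2$ if $r$ is smooth on a compact subset of $\mathbb R^d$, its maximizers are interior and nondegenerate, and $P$ has a positive continuous density near them. The model may have any number of modes.

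**Assumption 3.2 (Step sizes).** $t_k\to\infty$ and $\varepsilon_k:=\gamma_k/t_k\to0$.

This covers constant steps and Robbins–Monro steps.

## 4 Algorithm: Flow Density Control on Ranks

Differentiating (2) gives, up to an additive constant,

$$\delta\mathcal F_w(p)(x)=-\int_0^{Y(x)}w(S_p(y))\,dy.$$

We also use this formula when $w$ has jumps. For SQ and CVaR it gives the hinge rewards $(r-q)_+/\tau$ and $-(q-r)_+/\beta$, where $q$ is the current reward quantile. These are the rewards of [1], up to constant factors that can be absorbed in the step size.

Write $S_k=S_{p_k}$. For $\alpha=0$, iteration (1) becomes

$$\frac{dp_k}{dP}=A_ke^{-\Theta_k(Y)},\qquad \Theta_k(y)=\sum_{j<k}\gamma_j\int_0^yw(S_j(y'))\,dy',\tag{3}$$

where $A_k$ is the normalizing constant. Each step multiplies the density by a nonincreasing function of $Y$, so $S_{k+1}\ge S_k$ and $A_{k+1}\ge A_k$.

Formula (3) shows why the utility alone does not determine the outcome. A sample may be outside the rewarded tail now, but it keeps every tilt it received while it was inside.

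## 5 Guarantees for Tail Optimization via Flow Density Control

**Theoretical analysis: Risk-averse utilities.** Let $\mathcal V$ be the set of bounded nondecreasing functions $v:(0,\infty)\to[0,\infty)$ that are not identically zero. For $v\in\mathcal V$, let $S[v]$ be the distribution function with density proportional to $s^{a-1}\exp(-\int_0^sv)$, and define

$$Tv(s)=\int_0^1w\big(S[v](\xi s)\big)\,d\xi.$$

> **Theorem 5.1 (Global convergence and limit law).** Let $\alpha=0$.
>
> (i) Suppose $w\ge c_0>0$ on $[u_0,1]$ for some $u_0\in(0,1)$. Then, for all large $k$ and all $y>0$,
> $$\frac c{t_k}\le r^*-\mathcal F_w(p_k)\le\frac C{t_k},\qquad p_k(Y>y)\le Ce^{-ct_ky}.$$
>
> (ii) Suppose $w$ is nondecreasing. Then $T$ has a unique fixed point $v\in\mathcal V$. The law of $t_kY$ under $p_k$ converges weakly to $S[v]$, and
> $$t_k\big(r^*-\mathcal F_w(p_k)\big)\to\int_0^\infty\Psi(S[v](s))\,ds.$$

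Part (i) needs neither concavity nor convexity of the utility. For CVaR, part (ii) is explicit. If $s_0$ is the $(1-\beta)$-quantile of $S[v]$, the fixed-point equation reads $v(s)=(1-s_0/s)_+/\beta$. With $b=s_0/\beta$, the limit of $t_kY/s_0$ therefore has density proportional to

$$\xi^{a-1}\quad(\xi\le1),\qquad \xi^{a-1}\big(\xi e^{1-\xi}\big)^b\quad(\xi>1).$$

The number $b$ is the unique solution of $a\int_1^\infty\xi^{a-1}(\xi e^{1-\xi})^b\,d\xi=\beta/(1-\beta)$.

**Theoretical analysis: Novelty-seeking utility.** The SQ weight vanishes on the worst ranks, and exponential forgetting no longer holds. Define

$$\phi(\zeta)=(1-\tau)\zeta+\tau\,\mathbb E[\Gamma_a\mid\Gamma_a\le\zeta].$$

This function increases continuously and strictly from $0$ to $\infty$, and $\phi(\zeta)<\zeta$. Hence there are unique numbers $z>a$ and $\kappa>0$ with

$$\phi(z)=a,\qquad\kappa=z-a.\tag{4}$$

> **Theorem 5.2 (Limit law and forgetting exponent).** Let $\alpha=0$ and $\mathcal F=\mathrm{SQ}$.
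>
> (i) For every $s>0$,
> $$p_k\Big(\frac{t_kY}{\tau}\le s\Big)\to\begin{cases}\tau\,G_a(s)/G_a(z),&s\le z,\\ 1-(1-\tau)(z/s)^\kappa,&s>z.\end{cases}$$
> Moreover, $t_k\big(r^*-\mathrm{SQ}(p_k)\big)\to\tau a-(1-\tau)\kappa>0$.
>
> (ii) We have $\|p_k-P\|_{TV}\to1$, and
> $$\operatorname{ret}(p_k)=t_k^{-\kappa+o(1)},\qquad r^*-\mathbb E_{p_k}r=t_k^{-\min(\kappa,1)+o(1)}.$$
>
> (iii) We have $D_{KL}(p_k\|P)\sim a\log t_k$, whereas
> $$\inf\{D_{KL}(q\|P):\mathrm{SQ}(q)\ge\mathrm{SQ}(p_k)\}\sim\tau a\log t_k.$$

So FDC eventually moves the ignored samples to the maximal reward as well. When $\kappa<1$, it optimizes the mean with a strictly smaller exponent than the tail. This quantifies, in the idealized setting, the trade-off between average and top rewards observed in [1].

For a linear utility, every iterate of unregularized FDC is itself a KL-regularized optimum, so early stopping and regularization agree. By part (iii), for SQ they differ asymptotically by the factor $1/\tau$ in KL cost.

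**Theoretical analysis: KL-regularized setting.** A small penalty changes the optimum, but it acts too late to prevent the forgetting.

> **Theorem 5.3 (Regularized FDC forgets along the way).** Let $\mathcal G=\mathrm{SQ}-\alpha D_{KL}(\cdot\|P)$.
>
> (i) For every $\alpha>0$, the unique maximizer $p^*_\alpha$ satisfies $\operatorname{ret}(p_\alpha^*)\ge1-\tau$.
>
> (ii) Suppose the support of $Y$ under $P$ is an interval. Let $p_k^\alpha$ be the FDC iterates with a fixed step size $\gamma$. As $\alpha\downarrow0$,
> $$\sup_k\|p_k^\alpha-P\|_{TV}\to1,\qquad\inf_k\operatorname{ret}(p_k^\alpha)\le\alpha^{\kappa-o(1)}.$$

Part (i) follows from the known threshold form of the optimum [3], and is included for comparison. The starting point and the optimum are within total variation $\tau$ of each other, yet the iterates move almost as far from the starting point as possible.

**Theoretical analysis: Best-of-$N$ utility.** The weight $N(1-u)^{N-1}$ gives the expected maximum of $N$ independent rewards. It also arises from SQ: if the threshold $q$ is taken to be the best of $N-1$ samples, the expected hinge reward is proportional to this utility's first variation.

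We take the reward to be *calibrated* [4], meaning uniform on $[0,1]$ under $P$. Any atomless reward becomes calibrated after composition with its distribution function. The utility is then the probability that the best of $N$ samples beats one pre-trained sample. Identify $p_t$ with its reward density, and let $C_t$ be its distribution function. FDC is the Euler scheme of the mirror flow

$$p_t\propto e^{\theta_t},\qquad\partial_t\theta_t(x)=N\int_0^xC_t(x')^{N-1}dx',\qquad\theta_0=0.\tag{5}$$

> **Theorem 5.4 (Best-of-$N$ limit law).** Let $N\ge2$ be an integer. Along (5), for every $s>0$,
> $$p_t(tY>s)\to\Big(1+\frac{N(N-1)}{N+1}\,s\Big)^{-2/(N-1)},\qquad\operatorname{ret}(p_t)\sim c_N\,t^{-2/(N-1)}$$
> for some $c_N>0$. The mean regret has order $1/t$ for $N=2$, $(\log t)/t$ for $N=3$, and $t^{-2/(N-1)}$ for $N\ge4$.

## 6 Illustrative Settings

**Calibrated rewards.** For $a=1$, equation (4) becomes

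$$\frac\tau{1-\tau}=\frac{\kappa\,(e^{1+\kappa}-1)}{1+\kappa}.$$

The fractions $\tau=0.01,\ 0.1,\ 0.5$ give $\kappa\approx0.0059,\ 0.062,\ 0.446$. The mean and the tail converge with the same exponent exactly when $\tau\ge\tanh1\approx0.76$.

**Very small tails.** In general $\kappa<a\tau/(1-\tau)$, because $\phi(z)>(1-\tau)z$. When $a\tau$ is tiny, forgetting is very slow and the mean regret decays with an exponent close to zero. The collapse matters most for moderate tails and small sampling budgets. For best-of-$4$, retention decays like $t^{-2/3}$.

## 7 Related Works

**Fine-tuning for non-linear utilities.** The algorithm and its use for CVaR and SQ are due to [1]. Wang et al. [3] solve the KL-regularized tail problems by a threshold search followed by one fine-tuning step, and Bobrin et al. [5] also compute regularized targets through duality. Balashankar et al. [4] study the regularized optimum for best-of-$N$ win rates. Guevara et al. [6] prove geometric convergence for regularized expected hypervolume, with a contraction factor that tends to one as $\alpha\to0$. These results describe regularized optima and convergence to them. Ours describe the distribution along the way and the limit selected without a penalty.

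**Optimization over probability measures.** For smooth convex problems with singular minimizers, Chizat [7] obtains the rate $O(\log k/k)$ for entropic gradient methods. Theorems 5.1 and 5.2 give exact $1/t$ asymptotics for quantile-based utilities, including non-concave ones. Mirror descent selects the Bregman projection of its starting point in underdetermined linear problems [8], and a bias toward KL-minimal solutions has been proposed as a reason why reinforcement learning forgets little [9]. Theorem 5.2(iii) shows that this bias fails for a concave tail utility.

**Limit laws for selection dynamics.** The Gamma limit for linear tilts is classical; see [10], and [11] for natural selection. Ataei and Forouzi [12] obtain a Cauchy profile for a replicator flow whose fitness is a function of rank. In FDC it is the slope of the fitness that depends on rank, which gives a different equation. Exponents such as $\kappa$, which scaling alone does not determine, are familiar from Barenblatt's self-similarity of the second kind [13]. Our proofs borrow half-relaxed limits [14], the sliding method [15], and Volterra's Lyapunov function for predator–prey systems.

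## 8 Conclusion

We have determined the long-run reward distribution of FDC for CVaR, for all bounded risk-averse spectral weights, and for SQ. Weights bounded below on the worst ranks erase the pre-trained model exponentially fast. SQ and the best-of-$N$ win rate erase it at explicit polynomial rates, and for SQ a weak KL penalty does not prevent this along the way.

The results are asymptotic, and they assume exact updates and bounded rewards. Theorem 5.4 covers only calibrated rewards in continuous time. We do not know whether every nonincreasing weight has a universal limit law.

## A Consequences of Regular Variation

Let $L(\lambda)=\mathbb E_Pe^{-\lambda Y}$ and $P_\lambda=e^{-\lambda Y}P/L(\lambda)$. Under Assumption 3.1, Karamata's Tauberian theorem and Potter's bounds [16, §§1.5, 1.7] give, as $\lambda\to\infty$,

$$L(\lambda)\sim\Gamma(a+1)H(1/\lambda),\qquad\log L(\lambda)\sim-a\log\lambda,\qquad\frac{H(s/\lambda)}{H(1/\lambda)}\le C(1+s)^{a+1}\ \ (s>0).\tag{6}$$

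In particular, $L((1+s)\lambda)/L(\lambda)\to(1+s)^{-a}$ for every $s>-1$. This ratio is the Laplace transform of $\lambda Y$ under $P_\lambda$. Hence the distribution function of $\lambda Y$ converges uniformly to $G_a$, and its mean converges to $a$. Since $(\log L)'(\lambda)=-\mathbb E_{P_\lambda}Y$,

$$\log\frac{L((1+\varepsilon)\lambda)}{L(\lambda)}=-(a+o(1))\,\varepsilon\qquad(\lambda\to\infty,\ \varepsilon\downarrow0).\tag{7}$$

Assumption 3.2 gives $\varepsilon_k\sim\log(t_{k+1}/t_k)$, so $\sum_k\varepsilon_k=\infty$.

## B Proof for Theorem 5.1

Let $m_k=y_{p_k}(u_0)$. This sequence is nonincreasing, and $S_k(m_k)=u_0$.

**Progress in one step.** Fix $u_1\in(u_0,1)$. There is $\eta>0$ with $H((1+\eta)y)\le(u_1/u_0)H(y)$ for all $y>0$. This follows from regular variation near zero and from uniform continuity away from zero.

The ratio $S_k/H$ is nonincreasing, because it is a running average of the nonincreasing density (3). Thus $S_k((1+\eta)m_k)\le u_1$. So, with $p_k$-probability at least $1-u_1$, we have $\int_0^Yw(S_k)\ge c_0\eta m_k$. Since $A_k/A_{k+1}=\mathbb E_{p_k}\exp(-\gamma_k\int_0^Yw(S_k))$, there is $c_1>0$ with

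$$\log(A_{k+1}/A_k)\ge c_1\min(\gamma_km_k,1).\tag{8}$$

**Bounds on the normalizing constant.** Put $B_k=A_kL(t_k)$. From $\Theta_k(y)\le\|w\|_\infty t_ky$ and $S_k(1/t_k)\le1$ we obtain

$$A_kH(1/t_k)\le e^{\|w\|_\infty}.\tag{9}$$

So $B_k$ is bounded above, by (6). For a lower bound, fix $M_0>a/c_1$ and take $k$ large.

- If $t_km_k>M_0$, then (7) and (8) give $B_{k+1}\ge B_k$.
- If $t_km_k\le M_0$, then $u_0\le A_kH(M_0/t_k)\le CB_k$. Also $B_{k+1}\ge B_k/2$, by (7).

Hence $B_{k+1}\ge\min(B_k,c)$, and $B_k$ is bounded away from zero.

**Tightness.** Suppose $t_km_k\ge M$ for infinitely many $k$. For such a $k$, let $j$ be the first index with $t_j\ge t_k/2$. For large $k$ we have $t_k-t_j\ge t_k/3$, and $\gamma_iM/t_k\le1$ for $j\le i<k$. Summing (8) and using $m_i\ge m_k$ gives

$$\log(A_k/A_j)\ge c_1M/3.$$

On the other hand, $A_k/A_j\le CL(t_k/2)/L(t_k)$ is bounded independently of $M$. This is impossible for large $M$, so $M_1=\sup_kt_km_k$ is finite.

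Define

$$v_k(s)=\frac1{t_k}\sum_{j<k}\gamma_jw\big(S_j(s/t_k)\big),\qquad H_k(s)=\frac{H(s/t_k)}{H(1/t_k)},\qquad\hat S_k(s)=S_k(s/t_k).$$

By (3),

$$d\hat S_k(s)=A_kH(1/t_k)\,e^{-\int_0^sv_k}\,dH_k(s).\tag{10}$$

Every $j$ with $t_j\ge t_k/2$ has $m_j\le2M_1/t_k$. Therefore, for large $k$,

$$v_k(s)\ge c_0/3\qquad\text{for }s\ge2M_1.\tag{11}$$

Combining (6) and (9)–(11) gives $1-\hat S_k(s)\le Ce^{-cs}$, which is the tail bound in (i). The upper bound on the utility gap follows from (2) and $\Psi(u)\le\|w\|_\infty(1-u)$.

For the lower bound, (9) and (10) give $\hat S_k\le e^{\|w\|_\infty}H_k$. For a small fixed $s$ and large $k$, we thus have $\Psi(\hat S_k)\ge1/2$ on $[0,s]$. This proves (i).

From now on $w$ is nondecreasing, so the hypothesis of (i) holds.

**Lemma B.1 (Comparison).** *If $f,g\in\mathcal V$ satisfy $f\le Tf$ and $g\ge Tg$, then $f\le g$.*

*Proof.* For $v\in\mathcal V$, let $I[v]=\int_0^\infty s^{a-1}e^{-\int_0^sv}ds$. The function $S[v]$ is continuous and strictly increasing, with

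$$S[v](s)\sim\frac{s^a}{aI[v]}\quad(s\to0),\qquad-\log\big(1-S[v](s)\big)\sim v(\infty)\,s\quad(s\to\infty).$$

If $v\le\tilde v$, the likelihood ratio of $S[\tilde v]$ to $S[v]$ is nonincreasing, so $S[v]\le S[\tilde v]$. If also $v<\tilde v$ on a set of positive measure, the ratio is nonconstant. Then $S[v]<S[\tilde v]$ on $(0,\infty)$, and $I[v]>I[\tilde v]$.

Consider $\chi(s)=S[g]^{-1}(S[f](s))/s$. It extends continuously to $[0,\infty]$, with

$$\chi(0)=(I[g]/I[f])^{1/a},\qquad\chi(\infty)=f(\infty)/g(\infty).$$

Let $\ell$ be its maximum. Then $S[f](s)\le S[g](\ell s)$ for all $s$. Since $w$ is nondecreasing,

$$f(s)\le Tf(s)\le Tg(\ell s)\le g(\ell s).\tag{12}$$

Suppose $\ell>1$, and set $\tilde g(s)=\ell g(\ell s)$. Then $S[\tilde g](s)=S[g](\ell s)$ and $I[\tilde g]=\ell^{-a}I[g]$. By (12), $f\le\tilde g$, strictly for large $s$. The strict comparisons above give $\chi<\ell$ on $[0,\infty)$, and (12) gives $\chi(\infty)\le1<\ell$. This contradicts the choice of $\ell$.

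Hence $\ell\le1$, and (12) yields $f\le g$. ∎

**Identification of the limit.** Let $\underline v=\liminf v_k$ and $\overline v=\limsup v_k$, pointwise. Each $v_k$ is nondecreasing and at most $\|w\|_\infty$, so both limits lie in $\mathcal V$ by (11).

By Helly's theorem, every subsequence has a further subsequence along which $v_k$ converges pointwise to some $v$ with $\underline v\le v\le\overline v$. Along it, $\int_0^sv_k$ converges locally uniformly. Also $H_k(s)\to s^a$, and the tails in (10) are uniformly small. Therefore $\hat S_k\to S[v]$ along this subsequence. It follows that

$$S[\underline v]\le\liminf\hat S_k\le\limsup\hat S_k\le S[\overline v].\tag{13}$$

For $\xi\in(0,1)$, let $j=j(k,\xi)$ satisfy $t_j\le\xi t_k<t_{j+1}$. Then

$$v_k(s)=\int_0^1w\big(S_{j(k,\xi)}(s/t_k)\big)\,d\xi.$$

For fixed $\xi$ we have $j\to\infty$, $t_j/t_k\to\xi$ and $S_j(s/t_k)=\hat S_j(st_j/t_k)$. By (13), monotonicity of $\hat S_j$ and continuity of the two bounds, all limit points of $S_j(s/t_k)$ lie between $S[\underline v](\xi s)$ and $S[\overline v](\xi s)$. These two values are continuity points of $w$ for all but countably many $\xi$. Fatou's lemma now gives

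$$\overline v\le T\overline v,\qquad\underline v\ge T\underline v.$$

By Lemma B.1, $\overline v\le\underline v$. The two functions therefore coincide and form a fixed point of $T$, which is unique by the same lemma. Weak convergence follows from (13). The limit of the utility gap follows from (2) by dominated convergence, using the exponential tail bound. ∎

## C Proof for Theorem 5.2

**Reduction to a scalar recursion.** Let $m_k=y_{p_k}(\tau)$, $\lambda_k=t_k/\tau$ and $z_k=\lambda_km_k$. Step $k$ multiplies the density by a constant times $\exp(-\gamma_k\min(Y,m_k)/\tau)$. This strictly lowers the mass of $\{Y>m_k\}$, so the thresholds $m_k$ strictly decrease. Consequently $\Theta_k(y)=\lambda_ky$ on $[0,m_k]$.

Put $\pi_k=P_{\lambda_k}(Y\le m_k)$. Then

$$\tau=A_kL(\lambda_k)\pi_k,\qquad\pi_k-G_a(z_k)\to0.\tag{14}$$

For $k\ge1$ we also have $A_k/A_{k+1}=Z_k(z_k)$, where

$$Z_k(\zeta)=(1-\tau)e^{-\varepsilon_k\zeta}+\tau\,\mathbb E_{P_{\lambda_k}}\big[e^{-\varepsilon_k\lambda_kY}\mid\lambda_kY\le\zeta\big].$$

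The function $Z_k$ is nonincreasing, and $e^{-\varepsilon_k\zeta}\le Z_k(\zeta)\le1$. Since $\lambda_k\to\infty$ and $\varepsilon_k\to0$, Appendix A gives

$$\log Z_k(\zeta)=-(\phi(\zeta)+o(1))\,\varepsilon_k,\tag{15}$$

uniformly for $\zeta$ in compact subsets of $(0,\infty)$. By (7) and (14),

$$\log(\pi_{k+1}/\pi_k)=\log Z_k(z_k)+(a+o(1))\,\varepsilon_k.\tag{16}$$

**Convergence of the threshold.** Fix $\zeta>z$. If $k$ is large and $\pi_k\ge G_a(\zeta)$, then $z_k\ge(z+\zeta)/2$. By monotonicity of $Z_k$ and (15), the increment (16) is then at most $-c\varepsilon_k$. In every case it is at most $(a+o(1))\varepsilon_k$, which tends to zero. Since $\sum\varepsilon_k=\infty$, we obtain $\limsup\pi_k\le G_a(\zeta)$.

In particular $z_k$ is bounded, so the downward increments in (16) also tend to zero. Now fix $\zeta<z$. If $k$ is large and $\pi_k\le G_a(\zeta)$, then $z_k\le(z+\zeta)/2$ and the increment is at least $c\varepsilon_k$. Hence $\liminf\pi_k\ge G_a(\zeta)$.

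Thus $\pi_k\to G_a(z)$ and $z_k\to z$. Conditionally on $\{Y\le m_k\}$, the laws $p_k$ and $P_{\lambda_k}$ agree. This proves the limit in (i) for $s\le z$. It also gives

$$t_k\big(r^*-\mathrm{SQ}(p_k)\big)\to\tau\,\mathbb E[\Gamma_a\mid\Gamma_a\le z]=a-(1-\tau)z=\tau a-(1-\tau)\kappa.$$

**The Pareto tail.** Let $R_k=\operatorname{ret}(p_k)$. It is the constant value of $dp_k/dP$ on $\{Y>m_0\}$. Step $k$ multiplies the density on all of $\{Y>m_k\}$ by the same factor,

$$\frac{R_{k+1}}{R_k}=\frac{e^{-\varepsilon_kz_k}}{Z_k(z_k)}=\exp\big(-(\kappa+o(1))\,\varepsilon_k\big),\tag{17}$$

where we used (15) and $z-\phi(z)=\kappa$. Therefore $R_k=t_k^{-\kappa+o(1)}$. Since the thresholds decrease,

$$p_k(Y>m_j)=(1-\tau)R_k/R_j\qquad(j\le k).\tag{18}$$

Given $s>z$, choose $j=j(k)$ with $t_j/t_k\to z/s$. Then $\lambda_km_j\to s$, and (17) gives $R_k/R_j\to(z/s)^\kappa$. This limit is continuous in $s$, so (18) and monotonicity of distribution functions complete (i).

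**Total variation and mean.** By (i), $Y\to0$ in probability under $p_k$. As $P(Y=0)=0$, we get $\|p_k-P\|_{TV}\to1$.

Fix $\eta\in(0,\kappa)$. By (17), $R_k/R_j\le C(t_j/t_k)^{\kappa-\eta}$ for $1\le j\le k$. Let $D=\operatorname{ess\,sup}Y$. For $y\in[m_k,D]$, the first $j\ge1$ with $m_j\le y$ satisfies $t_j\le C/y$. So (18) gives

$$p_k(Y>y)\le C(t_ky)^{-(\kappa-\eta)}.$$

Integrating over $y$ and letting $\eta\downarrow0$ yields $\mathbb E_{p_k}Y\le t_k^{-\min(\kappa,1)+o(1)}$. Conversely, (18) with $j=k$ and $j=0$ gives $\mathbb E_{p_k}Y\ge(1-\tau)\max(m_k,m_0R_k)$. This proves (ii).

**KL cost.** By (6) and (14), $\log A_k\sim a\log t_k$. For any $q$ and fixed $M>0$, data processing on the event $\{Y\le M/t_k\}$ gives

$$D_{KL}(q\|P)\ge q(Y\le M/t_k)\,(a+o(1))\log t_k-\log2.\tag{19}$$

For $q=p_k$, part (i) makes the probability arbitrarily close to one when $M$ is large. Together with $D_{KL}(p_k\|P)\le\log A_k$, this proves the first claim of (iii).

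The mixture $q=(1-\tau)P+\tau\,p_k(\cdot\mid Y\le m_k)$ dominates $p_k$ on $\{Y\le m_k\}$, so $\mathrm{SQ}(q)\ge\mathrm{SQ}(p_k)$. By convexity, $D_{KL}(q\|P)\le\tau\log(A_k/\tau)$.

Conversely, suppose $\mathrm{SQ}(q)\ge\mathrm{SQ}(p_k)$. Then $\tau^{-1}\int_0^\tau y_q\le m_k$, so $q(Y\le m_k/\eta)\ge(1-\eta)\tau$ for each $\eta\in(0,1)$. Apply (19) and let $\eta\downarrow0$. ∎

## D Proof for Theorem 5.3

**The optimum.** For every $m\ge0$,

$$\mathrm{SQ}(p)\le r^*-m+\tau^{-1}\mathbb E_p(m-Y)_+,$$

with equality if $S_p(m)=\tau$. Let $q_m\propto P\exp((m-Y)_+/(\alpha\tau))$. By continuity, some $m$ has $S_{q_m}(m)=\tau$. By the Gibbs variational principle, $q_m$ uniquely maximizes the right-hand side minus $\alpha D_{KL}(p\|P)$. It therefore uniquely maximizes $\mathcal G$. Its density is smallest on $\{Y>m\}$, where it equals $(1-\tau)/P(Y>m)\ge1-\tau$. This proves (i).

**A fixed number of steps.** For $\alpha\gamma<1$, the iterates have densities $A_ke^{-\Theta_k(Y)}$, where $\Theta_k$ is nondecreasing and

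$$\Theta_{k+1}(y)=(1-\alpha\gamma)\Theta_k(y)+(\gamma/\tau)\min(y,m_k),\qquad m_k=y_{p_k^\alpha}(\tau).$$

The support of $Y$ is an interval $[0,D]$, so each $S_k$ is strictly increasing there. By induction, for fixed $k$, both $m_k$ and $\Theta_k$ converge to their unregularized versions as $\alpha\to0$, the latter uniformly. The total variation claim now follows from Theorem 5.2(ii).

**Up to nearly $1/\alpha$ steps.** Define $\lambda_0=0$ and $\lambda_{k+1}=(1-\alpha\gamma)\lambda_k+\gamma/\tau$. Redefine $\varepsilon_k=\gamma/(\tau\lambda_k)$, and define $z_k,\pi_k,Z_k$ from these as in Appendix C. Let $K=\lfloor1/(\alpha\log^2(1/\alpha))\rfloor$. For small $\alpha$ and $1\le k\le K$, we have $1/k\le\varepsilon_k\le2/k$.

Fix $\eta\in(0,\kappa)$. Choose first a small closed interval $J\subset(0,1)$ centered at $G_a(z)$, then a large $k_0$, and finally a small $\alpha$. We prove by induction on $k\in[k_0,K]$ that

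$$m_0\ge\dots\ge m_k\qquad\text{and}\qquad\pi_j\in J\ \text{ for }k_0\le j\le k.\tag{20}$$

The case $k=k_0$ follows from continuity in $\alpha$. Indeed, the unregularized thresholds strictly decrease, and the unregularized $\pi_{k_0}$ lies in the interior of $J$.

Assume (20) for some $k<K$. Then $m_j\le C/j$ for $1\le j\le k$, so $\|\Theta_k\|_\infty\le C\log k$, with $C$ independent of $\alpha$. The regularized step differs from an unregularized step from $p_k^\alpha$ by the factor $e^{\alpha\gamma\Theta_k}$, and

$$\alpha\gamma\big(1+\|\Theta_k\|_\infty\big)\le C\varepsilon_k/\log(1/\alpha).\tag{21}$$

By (20), $\Theta_k(y)=\lambda_ky$ on $[0,m_k]$, and $z_k$ is close to $z$. The computation (17), with the error (21), therefore gives

$$\frac{dp_{k+1}^\alpha}{dp_k^\alpha}\le e^{-(\kappa-\eta)\varepsilon_k}\qquad\text{on }\{Y>m_k\}.\tag{22}$$

Hence $m_{k+1}\le m_k$, and the identity in (14) holds at both $k$ and $k+1$. Since $\lambda_{k+1}/\lambda_k=1+\varepsilon_k-\alpha\gamma$, equations (7), (15) and (21) yield

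$$\log(\pi_{k+1}/\pi_k)=\big(a-\phi(z_k)+e_k\big)\varepsilon_k.$$

Our choices of $k_0$ and $\alpha$ make $e_k$ uniformly as small as we wish. So $\pi_k$ moves by $O(1/k_0)$, and it moves toward $G_a(z)$ whenever it is outside the middle half of $J$. Thus $\pi_{k+1}\in J$, which completes the induction.

Retention is the value of the density at $Y=D$. Multiplying (22) over $k_0\le k<K$ gives $\operatorname{ret}(p_K^\alpha)\le CK^{-(\kappa-\eta)}$. Since $K=\alpha^{-1+o(1)}$ and $\eta$ is arbitrary, (ii) follows. ∎

## E Proof for Theorem 5.4

Put $n=N-1$. The right-hand side of (5) is a Lipschitz function of $\theta\in C[0,1]$, so there is a unique global solution. It satisfies $\theta_t'(x)=N\int_0^tC_s(x)^n\,ds$, and in particular $\theta_t'(1)=Nt$.

**Conditioning is a change of time.** Fix $x\in(0,1]$. The function $\xi\mapsto\theta_t(x\xi)$ defines a law on $[0,1]$ with distribution function $C_t(x\xi)/C_t(x)$. It solves (5) with the right-hand side multiplied by $xC_t(x)^n$, and it starts at zero. By uniqueness,

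$$\theta_t(x\xi)=\theta_{\sigma(t,x)}(\xi),\qquad\sigma(t,x)=x\int_0^tC_s(x)^n\,ds=\frac{x\theta_t'(x)}N.\tag{23}$$

Let $A(t)=p_t(1)$ and $B(t)=\partial_x\sigma(t,1)=t+n\int_0^tA$. From (23),

$$\frac{xp_t(x)}{C_t(x)}=A(\sigma(t,x)),\qquad\sigma(t,x\xi)=\sigma(\sigma(t,x),\xi).$$

Taking the logarithmic derivative of the first identity at $x=1$ gives the closed system

$$BA'=A\,(1+Nt-A),\qquad B'=1+nA.\tag{24}$$

Differentiating the second identity at $\xi=1$ gives $x\,\partial_x\sigma=B(\sigma)$. Since $\sigma(t,1)=t$, integration gives the first formula below. Differentiating that formula in $t$ and using $\partial_t\sigma=xC_t(x)^n$ gives the second:

$$\int_{\sigma(t,x)}^t\frac{ds}{B(s)}=-\log x,\qquad C_t(x)^n=\frac{B(\sigma(t,x))}{xB(t)}.\tag{25}$$

**Asymptotics of the planar system.** Set

$$q=\frac At,\qquad Q=\frac B{t^2},\qquad q_*=\frac{2N}{N+1},\qquad Q_*=\frac{nN}{N+1},$$

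and let $\tilde q=q-q_*$ and $\tilde Q=Q-Q_*$. With a dot denoting $d/d\log t$, system (24) reads

$$Q\,\dot q/q=t^{-1}-\tilde q-\tilde Q,\qquad\dot Q=t^{-1}+n\tilde q-2\tilde Q.$$

The function $V=n(q-q_*\log q)+Q-Q_*\log Q$ has compact sublevel sets in $(0,\infty)^2$, and its only minimizer is $(q_*,Q_*)$. Its derivative is

$$\dot V=\frac{-n\tilde q^2-2\tilde Q^2+(n\tilde q+\tilde Q)/t}{Q}.$$

Fix $\eta>0$. For large $t$, the numerator is at most $-c$ on $\{V\ge\min V+\eta\}$. Hence $V$ is bounded along the trajectory, so $Q$ is bounded, and $\dot V\le-c$ whenever the trajectory is in that set. It follows that $V\to\min V$. In particular, $B(t)\sim Q_*t^2$.

**Conclusion.** Take $x=1-s/t$ in (25). The first formula forces $\sigma\to\infty$ and then $t/\sigma\to1+Q_*s$. The second gives

$$p_t(tY>s)=C_t(1-s/t)\to(1+Q_*s)^{-2/n}.$$

For fixed $x\in(0,1)$, $\sigma(t,x)$ increases to a finite positive limit, because $\int^\infty ds/B(s)<\infty$. Thus $C_t(x)\sim c\,t^{-2/n}$. The density $p_t$ is nondecreasing, so (23) gives

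$$\operatorname{ret}(p_t)=p_t(0)=C_t(x)\,p_{\sigma(t,x)}(0)/x\sim c_N\,t^{-2/n}.$$

Finally, for $x\ge1/2$ and $t\ge1$ we have $\sigma\ge\sigma(1,1/2)>0$, and $B(s)\asymp s^2$ for $s\ge\sigma(1,1/2)$. By (25), uniformly in such $x$ and $t$,

$$C_t(x)\asymp\big(1+t(1-x)\big)^{-2/n}.$$

The three orders for the mean follow from $\mathbb E_{p_t}Y=\int_0^1C_t\asymp\int_{1/2}^1C_t$. ∎
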